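# Facets and Smallest Exact Linear Programs for Bow-Free and Arid Graph Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A score-maximizing bow-free or arid mixed graph can be found by an integer program with one variable per c-component. Dash, Gonçalves and Gao (2025) introduced this formulation and verified by computer that their cutting planes define facets when there are three nodes. We settle the question for every number of nodes $d$ and every node set. The odd-set inequalities always define facets. For $d\ge4$, the set packing and cluster inequalities define facets only on the full node set, and we give explicit strengthenings that always do. We also determine the size of a linear program that solves the learning problem exactly. With two-node districts the smallest one has $d^{(1+o(1))d}$ inequalities, whereas $2^{O(d)}$ suffice for directed acyclic graphs. The size remains $2^{\Theta(d\log d)}$ when every node has at most two parents.

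## 1 INTRODUCTION

Score-based structure learning searches for the graph that best explains a data set. For directed acyclic graphs (DAGs) on $d$ nodes, an optimal graph can be found by dynamic programming in time $2^{O(d)}$ (Koivisto and Sood, 2004; Silander and Myllymäki, 2006), or by integer programming (IP) with cluster inequalities (Jaakkola et al., 2010; Bartlett and Cussens, 2017). Much is known about the polytope behind the IP approach. Cussens, Järvisalo, Korhonen and Bartlett (2017) proved that cluster inequalities define facets and that facets extend to larger node sets. Cussens, Haws and Studený (2017) obtained a facet from every extreme supermodular function.

Latent confounding leads to acyclic directed mixed graphs (ADMGs), whose Gaussian scores decompose over c-components. For ancestral graphs, Chen et al. (2021) gave an exact IP method and Rantanen et al. (2021) gave an exact search method. Kook and Mogensen (2026) study a different IP, which encodes separation statements.

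The closest work to ours is Dash et al. (2025). They prove that their integer programs BIP and ARIP are valid for bow-free and arid ADMGs (their Theorem 3.1), and they derive set packing and odd-set cutting planes. Their Theorem 3.4 says that these define facets for $d=3$. Its proof is a computer enumeration, and we know of no facet result for larger $d$ or of any determination of the size of an exact linear program (LP).

LP size is measured by extension complexity (Yannakakis, 1991). Lower bounds are known for correlation and stable set polytopes (Fiorini et al., 2015; Kaibel and Weltge, 2015; Göös et al., 2018; Aboulker et al., 2019). Recent exponential bounds also cover semidefinite programs (Kothari and Lin, 2026; arXiv:2612.35578). Our problem needs a bound that is superexponential in the number of nodes, and we prove the required estimate directly.

**Main Contributions**

1. For all $d$, we determine exactly which cluster, set packing and odd-set inequalities define facets. Those that fail are strengthened to facets by replacing parents with ancestors (Theorem 3.3).
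2. We place these facets in two larger families (Theorems 3.1 and 3.2). We also show that every nontrivial facet on a small node set extends to all larger ones (Theorem 3.4).
3. We replace the integer program by an exact LP and prove that its size is optimal up to a factor $d^{o(d)}$, already for two-node districts (Theorem 4.2). This bound uses no complexity assumption. Under the Exponential Time Hypothesis, the corresponding running time is optimal up to a constant in the exponent (Theorem 4.3).

## 2 LEARNING PROBLEM

### 2.1 Preliminaries

Let $V=[d]=\{1,\dots,d\}$. An ADMG is *bow-free* if no two nodes are joined by both a directed and a bidirected edge. It is *arid* if no set of two or more nodes is both connected by its bidirected edges and spanned by a tree of directed edges pointing toward a root. A *district* is a connected component of the bidirected edges. Both properties can be checked one district at a time (Dash et al., 2025, Proposition 2.1).

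A *c-component* $C$ consists of a district $D_C$, a connected bidirected graph on $D_C$, and a parent set for each node of $D_C$. We consider only c-components without directed cycles. We write $\mathrm{an}_C(X)$ for the set of nodes with a directed path in $C$ to $X$, including $X$ itself. We say that $C$ lies *inside* $S$ if its district and all its parents are in $S$.

The c-component with district $\{v\}$ and parent set $J$ is written $v\leftarrow J$. It is *trivial* if $J=\emptyset$.

Let $\mathcal C$ be a list of nontrivial c-components. A subset of $\mathcal C$ is *feasible* if its districts are disjoint and its union has no directed cycle. A node is *covered* if it lies in one of these districts, and uncovered nodes receive trivial c-components. Define

$$P(\mathcal C)=\operatorname{conv}\{\text{incidence vectors } z\in\{0,1\}^{\mathcal C}\text{ of feasible sets}\}.$$

Maximizing a decomposable score is the same as maximizing a linear function over $P(\mathcal C)$.

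This polytope contains the origin and all unit vectors. It is therefore full-dimensional, and each $z_C\ge0$ defines a facet. The other facets are called *nontrivial*.

The list of all nontrivial bow-free c-components gives the polytope $\mathrm{fBIP}(d)$ of Dash et al. The arid ones give a polytope $\mathrm{fARIP}(d)$. Our results hold for both, and $P_d$ denotes either one.

### 2.2 Known Inequalities

The *node constraints* are $\sum_{C:v\in D_C}z_C\le1$ for $v\in V$.

Fix $S\subseteq V$. Let $\theta_S(C)=1$ if some node of $D_C\cap S$ has no parent in $S$, and let $\theta_S(C)=0$ otherwise. Once the trivial variables are eliminated, the strengthened cluster inequality used in BIP reads

$$\sum_C\big(|D_C\cap S|-\theta_S(C)\big)z_C\le |S|-1. \tag{1}$$

Let $T_S$ consist of those $C$ for which $D_C\cap S\neq\emptyset$ and every node of $S\setminus D_C$ has a child in $D_C\cap S$. The set packing and odd-set inequalities of Dash et al. are

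$$\sum_{C\in T_S}z_C\le1, \tag{2}$$

$$\sum_C\lfloor |D_C\cap S|/2\rfloor z_C\le\lfloor |S|/2\rfloor\qquad(|S|\text{ odd}). \tag{3}$$

The results below are proved in Appendix A.

## 3 FACETS FOR BOW-FREE AND ARID GRAPHS

### 3.1 Two Families of Facets

A function $g:2^S\to\mathbb R$ is *standardized supermodular* if it vanishes on sets of size at most one and $g(X\cup\{v\})-g(X)$ is nondecreasing in $X\subseteq S\setminus\{v\}$. These functions form a cone, and $g$ is *extreme* if it spans an extreme ray.

For a linear order $\sigma$ of $V$ and a node $v\in S$, put $g_\sigma(v)=g(X\cup\{v\})-g(X)$, where $X$ is the set of nodes of $S$ that precede $v$. Define

$$\pi_g(C)=\min\Big\{\sum_{v\in D_C\cap S}g_\sigma(v):\ \sigma\text{ is a topological order for }C\Big\}.$$

**Theorem 3.1.** *Let $|S|\ge2$ and let $g$ be standardized supermodular on $S$. Then*

$$\sum_C\pi_g(C)z_C\le g(S) \tag{4}$$

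*is valid for $P(\mathcal C)$. It defines a facet if $g$ is extreme and $\mathcal C$ contains every nontrivial $v\leftarrow J$ inside $S$.*

The second family extends (3), which is itself a lifted form of the matching inequalities of Edmonds (1965).

**Theorem 3.2.** *Let $q\ge2$, $j\ge1$ and $|S|=jq+q-1$. Suppose every $q$-subset of $S$ is the district of a member of $\mathcal C$ without directed edges. Then $\sum_C\lfloor|D_C\cap S|/q\rfloor z_C\le j$ defines a facet of $P(\mathcal C)$.*

### 3.2 Which Cutting Planes Define Facets

Inequalities (1) and (2) ignore directed paths that leave $S$ and return to it within one district. To account for such paths, let $\theta^*_S(C)=1$ if some $v\in D_C\cap S$ has $\mathrm{an}_C(v)\cap S=\{v\}$, and let $\theta^*_S(C)=0$ otherwise. Consider

$$\sum_C\big(|D_C\cap S|-\theta^*_S(C)\big)z_C\le |S|-1, \tag{5}$$

$$\sum_{C:\ S\subseteq \mathrm{an}_C(D_C\cap S)}z_C\le1. \tag{6}$$

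Each coefficient can be computed by a graph search in $C$.

**Theorem 3.3.** *Let $S\subseteq V$ with $|S|\ge2$.*

*(a) If $|S|$ is odd, then (3) defines a facet of $P_d$.*

*(b) Each of (1) and (2) defines a facet of $P_d$ if and only if $d\le3$ or $S=V$.*

*(c) Inequalities (5) and (6) always define facets of $P_d$. If $d\ge4$ and $S\ne V$, they strictly dominate (1) and (2), respectively. In that case neither is implied by nonnegativity, the node constraints, and (1)–(3) taken over all node sets.*

A bow-free district with two nodes contains no directed edge. If all districts have at most two nodes, (5) and (6) therefore coincide with (1) and (2). Theorems 3.1 and 3.2 then show that the cuts with $|S|\in\{2,3\}$ used by Dash et al. define facets for the unpruned candidate list of their Section 5.1, for every $d$.

### 3.3 Extending Facets to More Nodes

Suppose $D_C\cap S\neq\emptyset$. The *trace* $C|_S$ has district $D_C\cap S$, all bidirected edges on that district, and parent set $\mathrm{an}_C(v)\cap(S\setminus D_C)$ at each district node $v$. It has no directed edge within its district, so it is arid. The construction resembles the latent projection of Verma and Pearl (1990).

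**Theorem 3.4.** *Let $S\subseteq V$ with $|S|\ge2$, and let $\sum_C\pi(C)z_C\le\beta$ define a nontrivial facet of $P_{|S|}$ on node set $S$. Put $\pi=0$ on trivial c-components. Then*

$$\sum_{C:\,D_C\cap S\ne\emptyset}\pi(C|_S)\,z_C\le\beta$$

*defines a facet of $P_d$, and $\pi(C|_S)=\pi(C)$ for every $C$ inside $S$.*

In particular, each of the 53 nontrivial facets that Dash et al. report for $d=3$ gives a facet on every triple of nodes, for every $d$.

## 4 EXACT LP FORMULATIONS

The *extension complexity* $\mathrm{xc}(P)$ is the least number of inequalities in a linear system whose solution set maps affinely onto $P$. Auxiliary variables and equations are free. Such a system for $P(\mathcal C)$ solves the learning problem for every score, without branching.

The usual conversion of a dynamic program into a flow problem (Martin et al., 1990) gives an upper bound.

**Proposition 4.1.** *For every list $\mathcal C$, the polytope $P(\mathcal C)$ is a linear image of the unit flow polytope of an acyclic network with at most $d!\,2^d(|\mathcal C|+d)$ arcs. If all districts are single nodes, $d\,3^d$ arcs suffice.*

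The first network enumerates all orders of the nodes, while the second avoids this. We show that the factor $d!$ is essentially unavoidable once districts can have two nodes. Let $P_{d,p,k}$ be the face of $P_d$ on which districts have at most $p$ nodes and parent sets have at most $k$ nodes.

**Theorem 4.2.** *Fix $p\ge2$. As $d\to\infty$,*

*(a) $\mathrm{xc}(P_{d,p,k})=2^{\Theta(d\log d)}$ for every $k\ge2$;*

*(b) $\mathrm{xc}(P_{d,p,d})=d^{(1+o(1))d}$.*

The lower bound in (a) applies to the unpruned list of Dash et al. mentioned above, whose polytope has $P_{d,2,2}$ as a face.

A longest-path computation in the network of Proposition 4.1 finds an optimal graph in $2^{O(d\log d)}(|\mathcal C|+1)$ arithmetic operations.

**Theorem 4.3.** *Unless the Exponential Time Hypothesis fails, no algorithm maximizes a given linear function over $P(\mathcal C)$ in time $2^{o(d\log d)}|\mathcal C|^{O(1)}$. This holds for arid lists with districts of size at most two and integer scores of absolute value $d^{O(1)}$.*

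## 5 CONCLUSION

We classified the cluster, set packing and odd-set inequalities for every number of nodes and strengthened those that do not define facets. We also showed that two-node districts raise the size of an exact LP from $2^{O(d)}$ to $d^{(1+o(1))d}$.

The lower bounds concern arbitrary decomposable scores, and we do not claim that Gaussian BIC scores realize the hard objectives. Theorem 4.3 uses large parent sets, and the constant in the exponent of Theorem 4.2(a) remains undetermined for bounded $k$. We have not measured the effect of (5) and (6) on solver times.

## A PROOFS

### A.1 Facets

A feasible set is *tight* if it satisfies the inequality under discussion with equality. We use a standard lifting argument (cf. Padberg, 1973).

**Lemma A.1.** *Suppose an inequality is valid for $P(\mathcal C)$ and its restriction to $\mathcal C_0\subseteq\mathcal C$ defines a facet of $P(\mathcal C_0)$. Suppose each $C\in\mathcal C\setminus\mathcal C_0$ lies in a tight set whose other members are in $\mathcal C_0$. Then the inequality defines a facet of $P(\mathcal C)$.*

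*Proof.* Take $|\mathcal C_0|$ affinely independent tight vectors supported on $\mathcal C_0$, and add the given vector for each $C\notin\mathcal C_0$. That vector is the only one with a nonzero $C$-coordinate. We obtain $|\mathcal C|$ affinely independent tight vectors. □

We also use two results of Cussens, Haws and Studený (2017, Sections 7 and 8). Let $\mathcal F_S$ be the list of all nontrivial $v\leftarrow J$ inside $S$.

- If $g$ is extreme, then $\sum_{v,J}\big(g(J\cup\{v\})-g(J)\big)z_{v\leftarrow J}\le g(S)$ defines a facet of $P(\mathcal F_S)$.
- The function $g(X)=\max(|X|-i,0)$ is extreme for $1\le i\le|S|-1$.

**Proof of Theorem 3.1.** For every order $\sigma$, the numbers $g_\sigma(v)$ are nonnegative and sum to $g(S)$. Given a feasible set $Q$, let $\sigma$ be a topological order of its union. Since the districts are disjoint,

$$\sum_{C\in Q}\pi_g(C)\le\sum_{C\in Q}\ \sum_{v\in D_C\cap S}g_\sigma(v)\le g(S).$$

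Now let $g$ be extreme. By supermodularity, $\pi_g(v\leftarrow J)=g(J\cup\{v\})-g(J)$ on $\mathcal F_S$. So (4) restricts to a facet of $P(\mathcal F_S)$.

For $C\notin\mathcal F_S$, choose $\sigma$ attaining $\pi_g(C)$. Give each $u\in S\setminus D_C$ the single-node c-component whose parents are all its predecessors in $S$, omitting it if it is trivial. Together with $C$, these form a feasible set of value $\sum_{v\in S}g_\sigma(v)=g(S)$. Lemma A.1 applies. □

**Proof of Theorem 3.2.** Validity follows from disjointness of the districts. Let $\mathcal C_0$ contain one c-component without directed edges for each $q$-subset of $S$. Its tight sets are the collections of $j$ disjoint $q$-subsets.

Suppose a linear equation holds on all of them, and let $A,A'$ be $q$-subsets that differ in one element. The set $S\setminus(A\cup A')$ has $jq-2\ge(j-1)q$ nodes, so the same $j-1$ subsets complete both $A$ and $A'$ to tight sets. Hence $A$ and $A'$ have equal coefficients. Any two $q$-subsets are connected by such exchanges, so the equation is a multiple of $\sum_C z_C=j$. We therefore have a facet of $P(\mathcal C_0)$.

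Let $C\notin\mathcal C_0$ and $i=|D_C\cap S|$. The set $S\setminus D_C$ contains $\lfloor(|S|-i)/q\rfloor=j-\lfloor i/q\rfloor$ disjoint $q$-subsets. Adding their c-components to $C$ adds no directed edge and gives a tight set. Lemma A.1 applies. □

**Lemma A.2.** *For $d\ge2$, no facet of $P_d$ is contained in the hyperplane $\sum_{C:v\in D_C}z_C=1$.*

*Proof.* Let $C_v$ have district $V\setminus\{v\}$, with parent set $\{v\}$ at every district node. A nontrivial c-component covering $v$ either meets this district or forms a directed 2-cycle with $C_v$. The face in question is therefore contained in the facet $z_{C_v}=0$. The containment is strict, because the face omits the origin. □

**Proof of Theorem 3.3.** Part (a) is Theorem 3.2 with $q=2$.

*Inequalities (5) and (6) define facets.* For $g(X)=\max(|X|-1,0)$, the number $g_\sigma(v)$ is $0$ at the first node of $S$ and $1$ at the others. A node can be first among $S$ in a topological order exactly when it has no other ancestor in $S$. Thus (4) becomes (5).

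For $g(X)=\max(|X|-|S|+1,0)$, the number $g_\sigma(v)$ is $1$ at the last node of $S$ and $0$ at the others. A node can be last among $S$ exactly when it has no other descendant in $S$. Only district nodes have parents in $C$, so $\pi_g(C)=1$ exactly when every node of $S\setminus D_C$ is an ancestor of $D_C\cap S$. Thus (4) becomes (6). Both functions are extreme, so Theorem 3.1 applies.

*Comparison with (1) and (2).* The coefficients of (5) and (6) are at least those of (1) and (2), respectively. Suppose they differ at $C$.

- If (1) and (5) differ, then every node of $D_C\cap S$ has another ancestor in $S$, but some $a\in D_C\cap S$ has no parent in $S$. So $a$ has a parent outside $S$ that itself has a parent, and hence lies in $D_C$. Moreover, the first node of $S$ in a topological order lies outside $D_C$.
- If (2) and (6) differ, then some $u\in S\setminus D_C$ has a directed path to $D_C\cap S$ whose second node lies in $D_C\setminus S$.

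In both cases $S\ne V$, $D_C\neq V$, and there is a directed edge within $D_C$. Bow-freeness forces $|D_C|\ge3$, so $d\ge4$. The inequalities therefore coincide when $d\le3$ or $S=V$.

Now let $d\ge4$ and $S\ne V$. Choose distinct $u,a\in S$, a node $w\notin S$, and a fourth node $x$. Let $C'$ have district $V\setminus\{u\}$, a bidirected star centered at $x$, and directed edges $u\to w\to a$. Obtain $C''$ from $C'$ by making $u$ a parent of every district node except $a$.

Both c-components are arid, because the only directed edge within the district is $w\to a$ and there is no edge $w\leftrightarrow a$. The coefficient of $C'$ is $0$ in (2) and $1$ in (6). Also $\theta_S(C'')=1$ and $\theta_S^*(C'')=0$. So each of (1) and (2) is the sum of a nontrivial facet inequality and a nonzero combination of nonnegativity constraints. Its face lies in two distinct facets and is not a facet.

*The last claim of (c).* By Farkas' lemma, if valid inequalities imply a facet inequality of a full-dimensional polytope, then one of them is a positive multiple of it. By (b) and Lemma A.2, the only nontrivial facets in the stated system are the odd-set inequalities, and (1) and (2) for the set $V$.

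For a given inequality, consider the nodes $v$ such that some $v\leftarrow J$ has a positive coefficient. This set is empty for the odd-set inequalities and equals $V$ for the other two. For (5) and (6) it equals $S$, so there is no match. □

**Proof of Theorem 3.4.** Every directed edge of $C|_S$ corresponds to a directed path in $C$. The nontrivial traces of a feasible set therefore form a feasible set on $S$, which proves validity.

Let $R$ be a feasible set inside $S$. Call $C$ *compatible* with $R$ if $D_C$ avoids the districts of $R$ and the union of $C$ and $R$ is acyclic. We claim that, when $D_C\cap S\ne\emptyset$,

$$C\text{ is compatible with }R\iff C|_S\text{ is compatible with }R. \tag{7}$$

The conditions on districts are the same, so assume they hold. A cycle using $C|_S$ expands to a closed directed walk using $C$. Conversely, a cycle in the union of $C$ and $R$ uses edges of both. Each maximal run of edges of $C$ starts at the head of an edge of $R$, hence in $S\setminus D_C$. It ends at a node of $D_C$ that is the tail of an edge of $R$, hence in $D_C\cap S$. Replacing each run by an edge of $C|_S$ proves (7).

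A nontrivial facet lies in no coordinate hyperplane, so every nontrivial c-component inside $S$ belongs to a tight set. By Lemma A.2, every node of $S$ is left uncovered by some tight set. Hence every c-component $T$ inside $S$, trivial or not, satisfies

$$\pi(T)=\beta-\max\Big\{\sum_{C\in R}\pi(C):\ R\text{ feasible inside }S,\ T\text{ compatible with }R\Big\}. \tag{8}$$

By (7) and (8), $\pi(C|_S)=\pi(C)$ for $C$ inside $S$.

Now let $C$ not lie inside $S$. If $D_C\cap S\ne\emptyset$, take a maximizer $R$ in (8) for $T=C|_S$. Then $R\cup\{C\}$ is feasible by (7), and it is tight. If $D_C\cap S=\emptyset$, no edge of $C$ enters $S$, so $C$ can be added to any tight set inside $S$. Lemma A.1 applies. □

### A.2 The Flow Formulation

**Proof of Proposition 4.1.** For each order $\sigma$, form a network whose vertices are the subsets $W\subseteq V$. Include an arc $W\to W\cup D_C$ labeled $C$ whenever $W\cap D_C=\emptyset$ and $\sigma$ is a topological order for $C$. Include an unlabeled arc $W\to W\cup\{v\}$ for each $v\notin W$. Identify all copies of $\emptyset$, and all copies of $V$.

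The label sets of paths from $\emptyset$ to $V$ are exactly the feasible sets. A unit flow in an acyclic network is a convex combination of paths. Letting $z_C$ be the total flow on arcs labeled $C$ therefore maps the flow polytope onto $P(\mathcal C)$. The only inequalities are the nonnegativity constraints on the arcs.

For single-node districts, use one copy of the subsets and allow the label $v\leftarrow J$ on an arc $W\to W\cup\{v\}$ only when $J\subseteq W$. □

### A.3 A Lower Bound for Marginal Polytopes

We use three standard facts about extension complexity.

- **(E1)** Passing to a face or an affine image does not increase it.
- **(E2)** $\mathrm{xc}(\operatorname{conv}\bigcup_iP_i)\le\sum_i(\mathrm{xc}(P_i)+1)$ (Balas, 1998).
- **(E3)** Let $f_x$ be affine functions that are nonnegative on $P$, and let $p_y\in P$. The positive entries of the matrix $(f_x(p_y))$ can be covered by $\mathrm{xc}(P)+1$ rectangles $X\times Y$ that contain only positive entries (Yannakakis, 1991).

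Let $H$ be a graph on $[n]$ without isolated nodes. For $y\in[m]^n$, let $p_y$ be the 0/1 vector with a coordinate for each edge $vw$ and each pair $(\alpha,\beta)\in[m]^2$, equal to $1$ when $(y_v,y_w)=(\alpha,\beta)$. The *marginal polytope* $M(H,m)$ is the convex hull of the vectors $p_y$. Any sum of functions of single nodes and of adjacent pairs is an affine function of $p_y$.

**Proposition A.3.** *For every $\varepsilon\in(0,1)$ there is a $\Delta$ such that, for all large $n$, some $\Delta$-regular graph $H$ on $[n]$ satisfies $\mathrm{xc}(M(H,m))\ge m^{(1-\varepsilon)n}$ for all $m\ge n$.*

The proof composes a nonnegative function with the index gadget of Raz and McKenzie (1999). Göös et al. (2018) used gadget composition in this way to bound extension complexity. Our function is a locally checkable proof that a root is unique (cf. Göös and Suomela, 2016). It rests on a family of pairwise adjacent sets, as in the brambles of Seymour and Thomas (1993).

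**Lemma A.4.** *Fix $\varepsilon\in(0,1)$ and an integer $h\ge1$. There is a $\Delta$ such that, for all large $n$, there exist a $\Delta$-regular graph $H$ on $[n]$, a label set $\Gamma\ni0$ of size $O(n^{1/h})$, and a function $F:\Gamma^n\to\mathbb R_{\ge0}$ with these properties:*

- *$F$ is a sum of functions of single nodes and of adjacent pairs, and $F(0,\dots,0)=1$.*
- *For each $I\subseteq[n]$ with $|I|\ge\varepsilon n$, some labeling $t$ that vanishes outside $I$ has $F(t)=0$.*

*Proof.* Choose an even perfect square $\Delta$ so that $\lambda=2\sqrt\Delta$ and $\delta=\lambda/\Delta$ satisfy $8h\delta\le\varepsilon$. For large $n$, some simple $\Delta$-regular graph has all adjacency eigenvalues other than the largest bounded by $\lambda$ in absolute value (Friedman, 2008). Let $e(A,B)$ count the adjacent pairs in $A\times B$. The mixing lemma (Alon and Chung, 1988) gives

$$\big|e(A,B)-\Delta|A||B|/n\big|\le\lambda\sqrt{|A||B|}.$$

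Call a nonempty set *dense* if each of its nodes has at least $3\lambda$ neighbors in it. We need three facts.

(i) A dense set $A$ has $|A|\ge2\delta n$. This follows from $3\lambda|A|\le\Delta|A|^2/n+\lambda|A|$.

(ii) At most $\delta n/2$ nodes have no neighbor in a dense set $A$, since $e(A,B)=0$ implies $|A||B|\le\delta^2n^2$. By (i), any two dense sets are therefore joined by an edge.

(iii) Every set $A$ with $|A|\ge7\delta n$ contains a dense set. Indeed, $A$ spans at least $3\lambda|A|$ edges, so repeatedly deleting nodes of degree below $3\lambda$ cannot exhaust it.

Let $b=\lceil n^{1/h}\rceil$ and give each node $v$ a distinct name $(v_1,\dots,v_h)\in[b]^h$. Number the neighbors of each node by $[\Delta]$, so that a label can refer to neighbors by number. Besides $0$, there are two kinds of labels. A *relay* label carries a pair $(j,c)\in[h]\times[b]$ and lists $3\lambda$ distinct neighbors. A *root* label lists one neighbor for each $j\in[h]$. There are $O(b)$ labels in total. Impose these rules:

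1. The neighbors listed by a relay are relays carrying the same pair.
2. Adjacent relays with the same $j$ have the same $c$.
3. The $j$th neighbor listed by a root $v$ is a relay carrying $(j,v_j)$.

Each rule can be checked edge by edge. Put

$$F(t)=1-\#\{\text{roots}\}+n\cdot\#\{\text{edges on which a rule fails}\}.$$

If a rule fails, then $F(t)\ge1$. Otherwise, by rule 1, the nodes carrying a given pair form an empty or dense set. By (ii) and rule 2, at most one $c$ is carried for each $j$. By rule 3 all roots have the same name, so there is at most one root. Hence $F\ge0$, and clearly $F(0,\dots,0)=1$.

Let $|I|\ge\varepsilon n$. Choose $h$ disjoint subsets of $I$ of size $\lceil7\delta n\rceil$, and a dense set $A_j$ within the $j$th. For large $n$, more than $h\delta n/2$ nodes of $I$ lie outside these subsets. By (ii), one such node $v$ has a neighbor in every $A_j$. Make $v$ a root and let $A_j$ carry $(j,v_j)$, with neighbor lists chosen to satisfy rules 1 and 3. Label all other nodes $0$. All rules hold, so $F=0$. □

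Let $\gamma=|\Gamma|\ge2$, and let $\mathcal A$ be the set of functions $[m]\to\Gamma$. For $x\in\mathcal A^n$ and $y\in[m]^n$, write $x(y)=(x_1(y_1),\dots,x_n(y_n))$. Call $(x,y)$ *blank* if $x(y)=(0,\dots,0)$. There are $Z_n=(m\gamma^{m-1})^n$ blank pairs.

For a rectangle $R=X\times Y\subseteq\mathcal A^n\times[m]^n$, let $Z(R)$ be the number of its blank pairs. We say that $R$ *shatters* $I\subseteq[n]$ if every $t\in\Gamma^n$ that vanishes outside $I$ equals $x(y)$ for some $(x,y)\in R$. The next proof combines the Sauer–Shelah induction (Sauer, 1972) with coordinatewise counting in the style of Kaibel and Weltge (2015).

**Lemma A.5.** *Suppose $\eta=\gamma(\gamma\ln m+1)/m\le1$, and let $r\ge0$ be an integer. If a rectangle $R$ shatters no set of size $r$, then $Z(R)\le2^n\eta^{\,n-r}Z_n$.*

*Proof.* We use induction on $n$. If $r=0$, then $R$ has no blank pair. If $r\ge n$, the bound is at least $Z_n$. So let $0<r<n$.

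For $x'\in\mathcal A^{n-1}$ and $y'\in[m]^{n-1}$, define $A(x')=\{\alpha:(x',\alpha)\in X\}$ and $B(y')=\{\beta:(y',\beta)\in Y\}$. Put

$$X^*=\{x':|A(x')|>\gamma^m/m\},\qquad Y^*=\{y':|B(y')|>\gamma\ln m\}.$$

Let $(x',y')\in X^*\times Y^*$. The number of functions that avoid a given label on $B(y')$ is $\gamma^m(1-1/\gamma)^{|B(y')|}\le\gamma^m/m$. So every label occurs as $\alpha(\beta)$ with $\alpha\in A(x')$ and $\beta\in B(y')$.

It follows that if $X^*\times Y^*$ shatters $I$, then $R$ shatters $I\cup\{n\}$. Hence $X^*\times Y^*$ shatters no set of size $r-1$. By induction, the number of blank pairs of $R$ with $(x',y')\in X^*\times Y^*$ is at most

$$m\gamma^{m-1}\cdot2^{n-1}\eta^{\,n-r}Z_{n-1}=2^{n-1}\eta^{\,n-r}Z_n.$$

To count the remaining pairs, define the rectangles

$$R_\alpha=\{x':\alpha\in A(x')\}\times\{y':\alpha(\beta)=0\text{ for some }\beta\in B(y')\},$$

$$R^\beta=\{x':\alpha(\beta)=0\text{ for some }\alpha\in A(x')\}\times\{y':\beta\in B(y')\}.$$

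Every pair in one of these rectangles extends to a pair of $R$ whose last label is $0$. So none of them shatters a set of size $r$, and each has at most $L=2^{n-1}\eta^{\,n-1-r}Z_{n-1}$ blank pairs.

A blank pair of $R$ with $y'\notin Y^*$ is determined by $\alpha$, a blank pair of $R_\alpha$, and one of at most $\gamma\ln m$ values of $\beta$. A blank pair with $x'\notin X^*$ is determined by $\beta$, a blank pair of $R^\beta$, and one of at most $\gamma^m/m$ functions $\alpha$. Together these number at most

$$(\gamma\ln m+1)\gamma^mL=2^{n-1}\eta^{\,n-r}Z_n.$$

Adding the two bounds completes the induction. □

**Proof of Proposition A.3.** Apply Lemma A.4 with $\varepsilon'=\varepsilon/2$ and $h>2/\varepsilon'$. For large $n$ and every $m\ge n$, we have $\eta=O(m^{2/h-1}\ln m)\le m^{\varepsilon'-1}$.

For fixed $x$, the number $F(x(y))$ is an affine function of $p_y$ that is nonnegative on $M(H,m)$. It equals $1$ on blank pairs. By Lemma A.4, a rectangle on which it is positive shatters no set of size $r=\lceil\varepsilon'n\rceil$. Now (E3) and Lemma A.5 give

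$$\mathrm{xc}(M(H,m))+1\ge2^{-n}m^{(1-\varepsilon')(n-r)}\ge 2^{-n}m^{(1-\varepsilon')^2n-1}.$$

Since $(1-\varepsilon')^2>1-\varepsilon$ and $m\ge n$, the claim follows for large $n$. □

### A.4 Lower Bounds for Graph Learning

We encode the states of a marginal polytope in a topological order. Storing about $\log d$ bits in the position of each node is a known idea in superexponential lower bounds (Lokshtanov et al., 2018; Cygan et al., 2017).

Both constructions below use *ruler* nodes $\rho_0,\dots,\rho_n$. They also use a *port* node for each endpoint of each edge of $H$. The two ports of an edge form a district.

**Lemma A.6.** *If $H$ is $\Delta$-regular on $[n]$ and $d\ge(\Delta+2)n+1$, then $\mathrm{xc}(M(H,n))\le4^n(\mathrm{xc}(P_{d,2,2})+1)$.*

*Proof.* Name the ports of $v$ as $a_{v,1},\dots,a_{v,\Delta}$, and add nodes $b_1,\dots,b_n$. Use the following c-components.

- For $v,\ell\in[n]$, take the district $\rho_\ell\leftrightarrow b_v$. The parents of $\rho_\ell$ are $\rho_{\ell-1}$ and $a_{v,\Delta}$, and $b_v$ has no parents.
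- For each edge of $H$, take the district formed by its two ports, with every choice of a *level* in $[n]$ for each port. A port $a_{v,i}$ at level $\ell$ has the parent $\rho_{\ell-1}$, and also the parent $a_{v,i-1}$ if $i>1$.

No directed edge lies within a district, so these c-components are arid. Take the face of $P_{d,2,2}$ on which all other variables vanish and all the named nodes except $\rho_0$ are covered.

A vertex of this face matches each $b_v$ with some $\rho_{\tau(v)}$, where $\tau$ is a permutation. It also assigns a level $\ell(v,i)$ to each port. Both $\tau(v)$ and $\ell(v,i)$ are linear functions of $z$. We have $\ell(v,i)\le\tau(v)$, because otherwise there is a directed cycle

$$\rho_{\tau(v)}\to\cdots\to\rho_{\ell(v,i)-1}\to a_{v,i}\to\cdots\to a_{v,\Delta}\to\rho_{\tau(v)}.$$

The equations $\ell(v,i)=\tau(v)$ therefore define a smaller face. Every permutation occurs on it. A topological order lists the nodes $b_v$, then $\rho_0$, the ports of $\tau^{-1}(1)$, $\rho_1$, the ports of $\tau^{-1}(2)$, and so on.

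Fix a nondecreasing map $\kappa:[n]\to[n]$. For each edge and each $(\alpha,\beta)$, sum the variables of that edge whose two levels are sent by $\kappa$ to $(\alpha,\beta)$. This linear map sends the face onto the convex hull of the vectors $p_{\kappa\circ\tau}$. Every $y\in[n]^n$ has the form $\kappa\circ\tau$, and there are $\binom{2n-1}{n}\le4^n$ maps $\kappa$. Apply (E1) and (E2). □

**Lemma A.7.** *Let $H$ be a graph on $[n]$ with edge set $E$ and no isolated nodes. Let $N,s,m$ be positive integers with*

$$ns\le N,\qquad 2Nm\le\binom{N-(n-1)s}{s}.$$

*If $d\ge N+n+1+2|E|$, then a face of $P_{d,2,d}$ maps linearly onto $M(H,m)$.*

*Proof.* Let $U$ be a set of $N$ further nodes. We first find a map $\varphi:2^U\to[m]$ with the following property.

> (∗) For every $X\subseteq U$ with $|X|\le(n-1)s$ and every $\alpha\in[m]$, some $s$-subset $W\subseteq U\setminus X$ has $\varphi(X\cup W)=\alpha$.

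A uniformly random $\varphi$ fails for a given $(X,\alpha)$ with probability at most $(1-1/m)^{2Nm}\le e^{-2N}$. There are at most $2^Nm\le4^N$ such pairs, so a suitable $\varphi$ exists.

Use the following arid c-components.

- For $v\in[n]$, take the node $\rho_v$ whose parents are $\rho_{v-1}$ and all ports of $v$.
- For $u\in U$ and $\ell\in[n+1]$, take $u\leftarrow\{\rho_{\ell-1}\}$. If this is selected, we say that $u$ has level $\ell(u)=\ell$.
- For each edge, take the district formed by its two ports, with every choice of their two parent sets within $U$.

Take the face on which all other variables vanish and all the named nodes except $\rho_0$ are covered. For every port $a$ of $v$ and every $u\in U$, the vertices of this face satisfy

$$\mathbf 1[u\text{ is a parent of }a]\le\mathbf 1[\ell(u)\le v]. \tag{9}$$

Otherwise $\rho_v\to\cdots\to\rho_{\ell(u)-1}\to u\to a\to\rho_v$ would be a cycle. Both sides of (9) are linear in $z$, so requiring equality throughout defines a smaller face.

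On this face, every port of $v$ has the parent set $X_v=\{u:\ell(u)\le v\}$. Every chain $X_1\subseteq\dots\subseteq X_n\subseteq U$ occurs. A topological order lists $\rho_0$, the nodes of level $1$, the ports of $1$, $\rho_1$, the nodes of level $2$, and so on.

For each edge and each $(\alpha,\beta)$, sum the variables of that edge whose two parent sets are sent by $\varphi$ to $(\alpha,\beta)$. This linear map sends a vertex to $p_y$, where $y_v=\varphi(X_v)$. Applying (∗) $n$ times shows that every $y\in[m]^n$ arises. □

**Proof of Theorem 4.2.** For fixed $p$ there are $2^{O(d)}$ c-components. Proposition 4.1 gives the upper bound $d!\,2^{O(d)}$ in both parts. By (E1), it suffices to prove the lower bounds for $p=2$, and in (a) for $k=2$.

(a) Take $\varepsilon=1/2$ in Proposition A.3 and $n=\lfloor(d-1)/(\Delta+2)\rfloor$. By Lemma A.6,

$$\mathrm{xc}(P_{d,2,2})\ge4^{-n}n^{n/2}-1=2^{\Omega(d\log d)}.$$

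(b) Fix $\varepsilon\in(0,1)$ and take $\Delta$ from Proposition A.3. Set

$$n=\Big\lfloor \frac d{\ln d}\Big\rfloor,\quad N=d-(\Delta+1)n-1,\quad s=\Big\lfloor\frac{(1-\varepsilon)N}{n}\Big\rfloor,\quad m=\Big\lfloor\frac{(\varepsilon n)^s}{2N}\Big\rfloor.$$

For large $d$ we have $\binom{N-(n-1)s}{s}\ge(\varepsilon N/s)^s\ge(\varepsilon n)^s$, so Lemma A.7 applies to the graph of Proposition A.3. Also $s=(1-\varepsilon-o(1))\ln d$ and $\ln m=(1-o(1))s\ln d$. In particular, $m\ge n$. Hence

$$\ln\mathrm{xc}(P_{d,2,d})\ge(1-\varepsilon)n\ln m=\big((1-\varepsilon)^2-o(1)\big)d\ln d.$$

Since $\varepsilon$ was arbitrary, (b) follows. □

**Proof of Theorem 4.3.** Under the Exponential Time Hypothesis, 3-colorability of graphs with $\nu$ vertices cannot be decided in time $2^{o(\nu)}$ (Impagliazzo et al., 2001).

Split the vertices of such a graph into $n=\lceil \nu^{1/3}\rceil$ groups of size $\lceil \nu/n\rceil$, padding with isolated vertices. Identify the colorings of each group with $[m]$, where $m=3^{\lceil \nu/n\rceil}$. Let $H$ be the complete graph on $[n]$, and put $s=\lceil2\nu/(n\ln n)\rceil$ and $N=2ns$. For large $\nu$,

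$$\binom{N-(n-1)s}{s}\ge n^s\ge e^{2\nu/n}\ge2Nm.$$

The construction of Lemma A.7 thus gives a list $\mathcal C$ of size $2^{O(d)}$ on $d=N+n^2+1=O(\nu/\log \nu)$ nodes. The map $\varphi$ can be found deterministically in time $2^{O(N)}$ by the method of conditional expectations. Indeed, there are $2^N$ values to fix and at most $4^N$ failure events, and each conditional failure probability is zero or a power of $1-1/m$.

Define three linear functions of $z$.

- $f_1$ is the number of covered nodes.
- $f_2$ is the sum, over all inequalities (9), of the right side minus the left side.
- $f_3$ counts the selected port districts whose two colorings, read off by $\varphi$, properly color the union of their two groups.

On feasible sets, $f_2$ and $f_3$ are integers of absolute value at most $d^2$. Put $K=4d^2$ and maximize $K^2f_1-Kf_2+f_3$. Every maximizer covers all nodes except $\rho_0$. Among feasible sets that do so we have $f_2\ge0$, so every maximizer also has $f_2=0$.

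The maximizers are therefore the vertices of the face in Lemma A.7 with the largest value of $f_3$. That value equals $\binom n2$ exactly when the graph is 3-colorable. The scores are integers of absolute value $d^{O(1)}$, and $d\log d=O(\nu)$. An algorithm with the stated running time would thus decide 3-colorability in time $2^{o(\nu)}$. □
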